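\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Mod{\mathscr M_\lambda^{h,\alpha}}
\def\PW{\mathsf{PW}}
\def\dd{\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Critical Bandwidth for Endless Folding in Modulo Hysteresis Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modulo encoders protect an analog-to-digital converter from saturation by folding the input into its range.
The modified modulo hysteresis operator does so with folds of finite duration, but it may go on folding after the input has died out.
We ask how fast it then folds.
Below an explicit critical bandwidth, we show that every bandlimited input either causes finitely many folds or starts an oscillation in which the number of folds grows quadratically in time.
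The frequency of this oscillation tends to an integer multiple of the inverse transient time.
The second case occurs at every positive bandwidth.
If the hysteresis is at most half the threshold, the critical bandwidth is optimal, since above it the folding can become periodic.
\end{abstract}

\begin{IEEEkeywords}
Unlimited sampling, modulo hysteresis, endless folding, bandlimited functions, delayed feedback.
\end{IEEEkeywords}

\section{Introduction}

Shannon's sampling theory~\cite{Shannon} represents a bandlimited function by equispaced values.
An analog-to-digital converter (ADC) can record these values only within a fixed range and clips whatever lies outside.
The Unlimited Sampling Framework~\cite{BKR17,BKR20} avoids clipping by folding the signal into an interval $[-\lambda,\lambda]$ before it reaches the ADC.
Recovery is then possible at any rate above the Nyquist rate~\cite{RO19}, and the principle has been realized in hardware~\cite{BKP21}.

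Physical folds take time.
The model in~\cite{FKB22} therefore describes a fold as a ramp of height $2\lambda-h$ and duration $\alpha$, with hysteresis $h$ and transient $\alpha$.
Beckmann and Jeschke~\cite{BJ25} let the actual output trigger these ramps and obtained an operator $\Mod$ that never leaves $[-\lambda,\lambda]$.
Their recovery guarantee rests on the \emph{return property}, that $\Mod g(t)=g(t)$ for large $t$, which they prove if $\|g''\|_\infty\le 2h/\alpha^2$.
In~\cite{BJ26} they show that, without this bound, folding may never end.
They display this for a sinc function and give sufficient conditions for the folds to continue~\cite[Fig.~5, Proposition~4]{BJ26}.
The conditions include $h<\lambda/2$, a prescribed pattern of overlapping folds, and at most one zero of $g'$ in each late interval of length $2\alpha$.

To our knowledge, however, the long-time behaviour for an arbitrary bandlimited input has not been determined.
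Can an encoder that fails to return keep folding at a bounded rate, or must it run away?
We show that the answer is governed by the bandwidth
\begin{equation*}
\Omega_*=\frac{2\pi}{\alpha}\cdot\frac{2\lambda-h}{3\lambda-h}.
\end{equation*}
Let $0<h<\lambda$ and let $g$ have bandwidth $\Omega<\Omega_*$.
Then either the encoder returns, or there is an integer $k\ge1$ such that the number $F(t)$ of folds up to time $t$ satisfies
\begin{equation*}
\limsup_{t\to\infty}\Bigl|\frac{\alpha^2F(t)}{t^2}-k\Bigr|\le\frac{\alpha\Omega}{2\pi}<\frac23 .
\end{equation*}
Nothing is assumed about the amplitude of $g$, its critical points or the pattern of folds.

In Section~\ref{sec:dyn} we derive an energy identity for the encoder.
In Section~\ref{sec:runs} we find $k$ as the limit of a non-increasing count of sign changes, an idea taken from the theory of delay equations~\cite{MP88} and delayed relay systems~\cite{FFS02}.
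Section~\ref{sec:count} proves the dichotomy.
In Section~\ref{sec:ex} we show that runaway occurs for every $\Omega>0$, and that $\Omega_*$ cannot be increased if $h\le\lambda/2$.

\section{Modulo Hysteresis Dynamics}\label{sec:dyn}

Throughout, $0<h<\lambda$ and $\alpha>0$.
The space $\PW_\Omega$ consists of the real square-integrable functions with spectrum in $[-\Omega,\Omega]$, and $\varepsilon_\alpha(t)=\min\{1,\max\{0,t/\alpha\}\}$.

\begin{definition}[\cite{BJ25}]
For $g\in\PW_\Omega$ choose $\kappa_0$ with $|g|<\lambda$ on $(-\infty,\kappa_0]$.
Set $\zeta_0=g$ and, as long as $\kappa_n<\infty$,
\begin{align*}
\kappa_n&=\inf\{t>\kappa_{n-1}\mid|\zeta_{n-1}(t)|\ge\lambda\},\\
\zeta_n&=\zeta_{n-1}-(2\lambda-h)\,\theta_n\,\varepsilon_\alpha(\cdot-\kappa_n),
\end{align*}
where $\theta_n=\sgn\zeta_{n-1}(\kappa_n)$ is the \emph{sign} of the $n$th fold.
The output $\Mod g$ is the last term or the limit of $(\zeta_n)$.
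\end{definition}

Every bounded interval contains finitely many folds, and $|\Mod g|\le\lambda$ with equality at the folding points, see \cite[Proposition~2 with its proof, Theorem~3]{BJ26}.
Several folds may occur at the same time, and $F(t)=|\{n\ge1\mid\kappa_n\le t\}|$ counts each of them.
As $g(t)\to0$ and $2\lambda-h>\lambda$, the return property holds exactly when $F$ is bounded.

Except in the statements of theorems and the corollary, we scale time and amplitude so that $\alpha=1$ and $2\lambda-h=1$.
Then $\frac12<\lambda<1$, the range has width $W=2\lambda=1+h$, and $\Omega_*=2\pi/(1+\lambda)$.
With $N(t)=\sum_{\kappa_n\le t}\theta_n$, the output $y=\Mod g$ and its right derivative are
\begin{equation}\label{eq:y}
y(t)=g(t)-\int_{t-1}^tN,\qquad y'=g'+v,
\end{equation}
where $v(t)=N(t-1)-N(t)\in\Z$.
The $n$th fold changes $v$ by $-\theta_n$ at time $\kappa_n$, and by $\theta_n$ when it \emph{expires} at time $\kappa_n+1$.
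Since $g\mapsto-g$ reverses all signs, we often treat only one sign.

\begin{lemma}\label{lem:rule}
If a positive fold occurs at $t$, then
\begin{gather}
g'(t)+v(t)\le0\le g'(t)+v(t^-),\label{eq:F1}\\
N(t)\le1+g'(t)+\max\{N(t-1),N((t-1)^-)\}.\label{eq:F2}
\end{gather}
If several folds occur at $t$, or no negative fold expires at $t$, then also
\begin{equation}\label{eq:F3}
g'(t)+v(t)\ge-1.
\end{equation}
\end{lemma}

\begin{proof}
The output has a maximum at $t$, which gives \eqref{eq:F1}.
If several folds occur at $t$, the function that triggers the last one has right derivative $g'(t)+v(t)+1\ge0$.
If only one occurs, then $N(t)=N(t^-)+1\le1+g'(t)+N((t-1)^-)$ by \eqref{eq:F1}.
Both \eqref{eq:F2} and \eqref{eq:F3} follow.
\end{proof}

We call $\lambda+\theta_ny(\kappa_n+1)\ge0$ the \emph{gain} of the $n$th fold.
It is the distance of the output from the opposite threshold when the fold expires.
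Let $\Gamma(t)$ be the total gain of the folds with $\kappa_n+1\le t$.
For $\Omega<2\pi$, Fourier division yields $G\in\PW_\Omega$ with $\int_{t-1}^tG=g(t)$.
We set $U=N-G$ and
\begin{gather*}
\bar U(t)=\tfrac12(U(t)+U(t-1)),\quad \phi(t)=\tfrac12(G(t)+G(t-1)),\\
E(t)=\frac12\int_{t-1}^tU^2+y(t)\bar U(t)-\frac\lambda2\bigl(F(t)-F(t-1)\bigr).
\end{gather*}
The next lemma shows that only the input can lower this energy.

\begin{lemma}\label{lem:energy}
If $\Omega<2\pi$, then for $s<t$
\begin{equation*}
E(t)-E(s)=\tfrac12\bigl(\Gamma(t)-\Gamma(s)\bigr)-\int_s^ty\,\phi' .
\end{equation*}
\end{lemma}

\begin{proof}
Since $y(t)=-\int_{t-1}^tU$, the first term of $E$ has derivative $-y'\bar U$.
As $y$ is continuous, the first two terms together have the differential
\begin{equation*}
y\,\dd\bar U=\tfrac12y(t)\,\dd N(t)+\tfrac12y(t)\,\dd N(t-1)-y\phi'\,\dd t .
\end{equation*}
Now use $y\,\dd N=\lambda\,\dd F$ and $\dd\Gamma(t)=\lambda\,\dd F(t-1)+y(t)\,\dd N(t-1)$.
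\end{proof}

We also need two facts on zeros.
For $g\ne0$ let $Z(t)$ count the zeros of $g'$ in $[0,t]$ with multiplicity.
The Cartwright--Levinson theorem~\cite{Koosis} implies that the positive zeros of a nonzero real entire function of exponential type at most $\Omega$, bounded on $\R$, have upper density at most $\Omega/\pi$.
Hence, for $\Omega<\Omega_*$,
\begin{equation}\label{eq:rho}
\rho:=\limsup_{t\to\infty}\frac{Z(t)}t\le\frac\Omega\pi<\frac2{1+\lambda}<\frac43 .
\end{equation}
Second, say that $g'$ \emph{alternates} at $t_0<\dots<t_n$ if the numbers $(-1)^ig'(t_i)$ are all $\ge0$ or all $\le0$.
Then $g'$ has at least $n$ zeros in $[t_0,t_n]$, counted with multiplicity.
To see this, make the signs strict by adding a small multiple of a polynomial and apply Hurwitz's theorem.

\section{Structure of Endless Folding}\label{sec:runs}

From here up to Theorem~\ref{thm:main}, we fix $g\in\PW_\Omega$ with $\Omega<\Omega_*$ and assume that $F$ is unbounded.
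All indices are tacitly taken large enough.
In particular, $|g|<1-\lambda$ and $|g'|\le\epsilon:=h/4$ at all times considered.
Constants may depend on $g$, but not on the indices.

A \emph{run} is a maximal sequence of consecutive folds of equal sign.
Runs are finite, because $\int_{t-1}^tN$ is bounded.
We number them so that run $j$ has sign $\sigma_j=(-1)^j$, and denote its first and last folding times by $u_j\le s_j$.
Put
\begin{equation*}
b_j=\sigma_jN(u_j)\le a_j=\sigma_jN(s_j),\qquad m_j=a_j+a_{j-1},
\end{equation*}
so that run $j$ has $m_j$ folds.
During $I_j=[s_j,u_{j+1})$ the output crosses the whole range, and we call $-\sigma_jv$ its \emph{speed} on $I_j$.
We will use the following observation twice.
\begin{enumerate}
\item[(R)] If no fold of sign $\sigma_j$ expires in $(u_j,s_j]$, then run $j$ has at most one fold after $u_j$, and $v=0$ on $[u_j,s_j)$.
\end{enumerate}
Indeed, $\sigma_jv$ is then non-positive and non-increasing on $[u_j,s_j]$.
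By \eqref{eq:F1}, a later fold requires $v(t^-)=0$.
It is single by \eqref{eq:F3} and leaves $\sigma_jv<0$.

We first show that each run is eventually an echo of the run a fixed number of places before it.

\begin{lemma}\label{lem:mode}
There is $k\in\N$ such that, with $p=2k$ and $q=p-1$, exactly one run of sign $-\sigma_j$ has a fold expiring in $I_j$, namely run $j-q$.
Moreover, $|I_j|<1$ and
\begin{gather}
u_{j-p}+1<u_j\le s_j\le s_{j-q}+1,\label{eq:order}\\
\Delta_j:=a_j-a_{j-p}\le1+\sigma_jg'(s_j).\label{eq:Delta}
\end{gather}
Within $I_j$, the speed is at most $1$ before $u_{j-q}+1$ and non-decreasing on $[u_{j-q}+1,u_{j-q+1}+1)$.
Its maximum lies between $2$ and $c_j:=a_j+a_{j-q}$.
\end{lemma}

\begin{proof}
If $|I_j|\ge1$, then $g(u_{j+1})+\sigma_j\lambda\in\Z$ by \eqref{eq:y}, contrary to $|g|<1-\lambda$.
As $1+\epsilon<W$, the speed therefore reaches at least $2$.
By \eqref{eq:F3}, some fold of sign $-\sigma_j$ must expire in $I_j$.
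Let $i_j\le i_j'<j$ be the least and greatest index of a run containing such a fold.
Then $i_{j+1}\ge i_j'+1$, so
\begin{equation*}
1\le j+1-i_{j+1}\le j-i_j'\le j-i_j .
\end{equation*}
Hence these odd integers eventually equal one constant $q$.
Applying this to $I_{j-1}$ and $I_j$ gives \eqref{eq:order}.

Let $\sigma_j=1$.
Since $s_j-1\in(u_{j-p},s_{j-q}]$ and $N\le a_{j-p}$ on this interval, \eqref{eq:F2} gives \eqref{eq:Delta}.
The speed is $a_j-N(t-1)$.
Before $u_{j-q}+1$ no negative fold expires in $I_j$, so the speed is at most $1$ by \eqref{eq:F3}.
From then on $t-1\in[u_{j-q},u_{j-q+2})$, where $N$ first falls to $-a_{j-q}$ and rises only from $u_{j-q+1}$ on.
\end{proof}

In particular, $s_j-u_j<1$ and $u_{j+1}-u_j<2$.
Also $\Delta_j\le1$, with equality only if $\sigma_jg'(s_j)\ge0$.
The definitions give
\begin{equation}\label{eq:c}
c_{j+q}=m_j+\Delta_{j+q},\qquad c_{j+p}=c_j+\Delta_{j+1}+\Delta_{j+p}.
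\end{equation}

We call run $j$ \emph{regular} if $u_j<u_{j-q}+1$, and \emph{irregular} otherwise.
For a regular run, \eqref{eq:F1} and \eqref{eq:order} give
\begin{equation}\label{eq:b}
b_j-\sigma_jg'(u_j)\ge\sigma_jN(u_j-1)\ge b_{j-p},
\end{equation}
and so $b_j\ge b_{j-p}$.
An irregular run, in contrast, may lose the height built up before.
Our main task is to show that this happens only finitely often.

\begin{lemma}\label{lem:single}
If run $j$ is irregular, then $m_j=1$.
\end{lemma}

\begin{proof}
Let $\sigma_j=1$.
If run $j$ is irregular, then $[u_j,s_j]-1\subseteq[u_{j-q},s_{j-q}]$.
Using \eqref{eq:F2} if $s_j>u_j$ and \eqref{eq:F3} otherwise, we get
\begin{equation}\label{eq:irr}
j\text{ irregular},\ m_j\ge2\implies a_j\le1-b_{j-q}.
\end{equation}

\underline{Step 1:} \emph{The claim holds if run $j-q$ is regular.}
In this case the speed on $I_{j-p}$ is largest at the end, by Lemma~\ref{lem:mode}, and no positive fold expires at $u_{j-q}$.
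The $c=a_{j-p}+b_{j-q}$ folds at $u_{j-q}$ must cancel this speed, so $W\le(c+\epsilon)|I_{j-p}|$.
On the other hand, $I_{j-p}+1\subseteq I_{j-1}$, and the speed there is $a_{j-p}+a_{j-1}$.
If $m_j\ge2$, this is at least $c+1$ by \eqref{eq:irr}.
Then $W\ge(c+1-\epsilon)|I_{j-p}|$, a contradiction.

\underline{Step 2:} \emph{If $m_j=1$, then run $j+q$ is regular.}
Otherwise $u_{j+q}=s_{j+q}=u_j+1$.
By Lemma~\ref{lem:mode}, the speed at the end of $I_{j+q-1}$ is at least $2$, and just one fold expires at that moment.
The initial speed on $I_{j+q}$ is thus at most $0$ if $m_{j+q}=1$, and at most $1$ by \eqref{eq:F3} otherwise.
No fold of run $j$ is left to raise it to $2$, contrary to Lemma~\ref{lem:mode}.

\underline{Step 3:}
It remains to exclude a residue class modulo $q$ in which all late runs are irregular.
For $j$ in such a class, $m_j\ge2$ by Step 2 and $a_j\le b_j+1$ by (R).
Hence \eqref{eq:irr} gives $2\le c_{j+q}\le1-b_j+a_j\le2$.
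So, throughout the class, $c_j=2$, $a_j=b_j+1$ and $b_{j+q}=-b_j$.
In particular $u_j<s_j$, and (R) and \eqref{eq:F1} yield
\begin{equation*}
g(u_j)=g(s_j),\qquad\sigma_jg'(u_j)\le0\le\sigma_jg'(s_j).
\end{equation*}

Let $q=1$.
Then $N(u_j)$ is a constant $\nu$, and \eqref{eq:y} reads $g(u_{j+1})=\nu+\sigma_j(|I_j|-\lambda)$.
Since $u_{j+2}\ge u_{j+1}+1$ and $s_{j+1}\le s_j+1$, the lengths $|I_j|$ are non-decreasing.
As $g\to0$, we get $\nu=0$ and $|I_j|\le\lambda$.
Thus $\sigma_jg(u_{j+1})\le0\le\sigma_jg(s_j)$, and $\sigma_jg'(\xi_j)\le0$ for some $\xi_j\in(s_j,u_{j+1})$.
So $g'$ alternates at $u_j,s_j,\xi_j,u_{j+1},\dots$, and $\rho\ge3$, contrary to \eqref{eq:rho}.

Let $q\ge3$.
A crossing $I_i$ with $c_i=2$ is longer than $\frac12$, whereas $|I_{j+q}|+|I_{j+p}|\le s_{j+2q}-s_{j+q}\le1$.
So $c_{j+p}\ge3$, and \eqref{eq:c} gives $\Delta_{j+1}=1$ or $\Delta_{j+q+1}=1$.
Now $g'$ alternates at $s_j,s_{j+q}$, and even at $s_j,s_{j+1},u_{j+q},s_{j+q}$ if $\Delta_{j+1}=1$.
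The latter holds for at least every second $j$ in the class.
As $s_{j+q}\le s_j+1$, we get $\rho\ge2$, again contrary to \eqref{eq:rho}.
\end{proof}

The echoes of a single fold are delayed much more than those of a long run.
Since runs cannot overtake each other, a single fold forces all runs to be short soon afterwards.

\begin{lemma}\label{lem:collapse}
There are $L\in\N$ and $C>0$ such that $m_j=1$ implies $E(s_{j+Lp})\le C$.
\end{lemma}

\begin{proof}
Define the \emph{delay} $\delta_i=u_{i+p}-u_i-1>0$.
Lemma~\ref{lem:mode}, applied to $I_{i+q}$, gives $W\le1+\epsilon+c_{i+q}\delta_i$.
By \eqref{eq:c}, $c_{j+q+np}\le2n+2$, and so $\delta_{j+np}\ge h/(4n+4)$.
We can therefore fix $L$, depending only on $h$, with
\begin{equation}\label{eq:late}
u_{j+(L-1)p}\ge u_j+L+1 .
\end{equation}

Let $j-p\le i<j$, say with $\sigma_i=1$, and suppose that $m_{i+Lp}\ge2L^2+2L+3$.
Since all $\Delta_l\le1$, there are integers $A,B$ with $B-A\ge2L^2+3$ such that each run $i+np$, $0\le n\le L$, raises $N$ from at most $A$ to at least $B$.
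Put $\ell_n=B-1-2Ln\ge A+2$, and let $t_n$ be the first time in run $i+np$ with $N\ge\ell_n$.

For $n<L$ let $s=s_{i+np+q}$ and $s'=s_{i+np+p}$.
By \eqref{eq:F2} for negative folds, $N\le A+1$ at or just before $s-1$.
As $s-1\le s_{i+np}$, this forces $s\le t_n+1$.
By \eqref{eq:F2}, $N\ge B-1$ at or just before $s'-1$.
As $s'-1\le s_{i+np+1}$ and $N$ first rises and then falls on $[t_n,s_{i+np+1}]$, we get $N\ge\ell_n$ on $[t_n,s'-1)$.
Consequently, $N(t-1)\ge\ell_n$ and $N(t)<\ell_{n+1}$ for $t\in[t_n+1,t_{n+1})$.
There $y'\ge2L$, so $t_{n+1}<t_n+1+1/L$.
It follows that
\begin{equation*}
u_{j+(L-1)p}\le t_L<t_0+L+1<u_j+L+1,
\end{equation*}
contrary to \eqref{eq:late}.

Together with $m_{j+Lp}\le2L+1$, this bounds the sizes of runs $j+(L-1)p,\dots,j+Lp$.
These runs contain all folds in $[t-1,t]$ for $t=s_{j+Lp}$.
Since $\int_{t-1}^tN$ is bounded, so are $N$ on $[t-1,t]$ and $E(t)$.
\end{proof}

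Next we show that an irregular run is always accompanied by a definite gain.
Let $\gamma_j$ be the total gain of runs $j-10p,\dots,j+10p$ and
\begin{equation*}
\beta_j=\min\{1,\gamma_j\}+\sup\{|g'(t)|\mid|t-u_j|\le30p\}.
\end{equation*}

\begin{lemma}\label{lem:clean}
There is $\eta>0$ such that the following holds if $\beta_j\le\eta$ and $|i-j|\le2p$.
Run $i$ is regular, $\Delta_i\ge0$ and $s_i=u_i+O(\beta_j)$.
Moreover, $\sigma_iv\le0$ on $[u_i,s_{i-q}+1)$ and $\sigma_iv=-c_i$ on $[s_{i-q}+1,u_{i+1})$, and the latter interval has length $W/c_i+O(\beta_j)$.
\end{lemma}

\begin{proof}
We write $\approx$ and $\gtrsim$ for relations that hold up to an additive error $O(\beta_j)$, and put $e_l=s_{l+1}-s_l$.
In the runs concerned, every fold of sign $\sigma$ expires when $y\approx-\sigma\lambda$.
We first prove five facts for $|l-j|\le7p$, taking $\sigma_l=1$.

(a) \emph{$s_{l-p}+1<u_l$.}
Otherwise only positive folds expire in $[u_l,s_{l-p}+1]$, so $v\ge-1$ there by \eqref{eq:F3}.
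This interval is shorter than $1$, so the last fold of run $l-p$ has gain at least $h-\epsilon$, which is impossible for small $\eta$.
By (a) for $l$ and $l+1$, the function $v$ is non-positive and non-increasing on $[u_l,s_{l-q}+1]$, and (R) applies to run $l$.

(b) \emph{$e_l\gtrsim W/c_l$ and $e_l\gtrsim W/c_{l+q}$.}
The first bound follows from $e_l\ge|I_l|$.
For the second, note that $y$ rises by $\approx W$ between $s_l+1$ and $\min\{u_{l+p},s_{l+1}+1\}$, and that this happens within $I_{l+q}$.

(c) \emph{If run $l+q$ is regular, then $s_l\approx u_l$.}
By (a), $v\ge0$ just before $u_l+1$ and $v\ge1$ on $[u_l+1,s_l+1)$, while $y\approx-\lambda$ at both ends.

(d) \emph{If run $l+1$ is regular, then $v=-c_l$ on $[s_{l-q}+1,u_{l+1})$, which has length $\approx W/c_l$.}
Indeed, on this interval $t\in I_l$ and $t-1\in I_{l-q}$, and $y$ falls by $\approx W$.

(e) \emph{If runs $l+1$ and $l+1+q$ are regular and the speed at $s_l$ is positive, then $e_l\approx W/c_l$.}
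The speed stays at least $1$ up to $s_{l-q}+1$, where still $y\approx\lambda$.
So $s_{l-q}+1\approx s_l$, and (c) and (d) give the claim.

Now suppose that run $i$ is irregular, and shift the indices so that $i=0$.
By Lemma~\ref{lem:single}, $m_0=1$.
Thus $q\ge3$, since $q=1$ would give $m_0=c_0\ge2$.
By \eqref{eq:order},
\begin{equation}\label{eq:window}
e_l+\dots+e_{l+q-1}\le1<W .
\end{equation}
Every irregular run $l$ has $c_{l+q}=2$ by \eqref{eq:c}, and hence $e_l,e_{l+q}\gtrsim W/2$.
This applies to $l=0$.
For small $\eta$, \eqref{eq:window} then shows that runs $1$, $2$, $q+1$ and $q+2$ are regular.

By (R), at most one fold of run $-q$ expires after $s_0$.
As the speed on $I_0$ reaches $2$, it is positive at $s_0$.
Hence $W/c_0\approx e_0\gtrsim W/2$ by (e), and $c_0=2$.
So $c_p\le4$ and $c_{2p}\le6$, and (b) gives
\begin{equation*}
e_q\gtrsim W/2,\qquad e_{q+1}\gtrsim W/c_p,\qquad e_{q+2}\gtrsim W/6 .
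\end{equation*}
Since $\frac12+\frac13+\frac16=1$, \eqref{eq:window} forces $c_p=4$, and so $\Delta_1=1$ by \eqref{eq:c}.
The speed at $s_1$ is at least $\Delta_1$.
Therefore (e) and (b) give $W/c_1\approx e_1\gtrsim W/c_p$, that is, $c_1\le4$.

If $q\ge5$, then $c_{2p+1}\le8$ gives $e_{q+3}\gtrsim W/8$.
This contradicts \eqref{eq:window}, because $\frac12+\frac14+\frac16+\frac18>1$.
If $q=3$, then $m_0=1$, $c_0=2$ and $\Delta_1=1$ give $a_{-1}=a_1-2$.
Hence $c_2=a_2+a_{-1}\le c_1-1\le3$, and $e_0+e_1+e_2\gtrsim W(\frac12+\frac14+\frac13)$ contradicts \eqref{eq:window}.

The same argument shows that all runs within $3p$ of $j$ are regular.
By (a), $u_i-1\in I_{i-p}$, so \eqref{eq:F1} gives $a_i\ge b_i\ge a_{i-p}$.
The remaining claims are (a), (c) and (d).
\end{proof}

\section{Fold Counting via Energy Estimates}\label{sec:count}

By Lemma~\ref{lem:clean}, an oscillation with small gain has a local period of about $1+W/c$ with $c\ge2$, hence at most about $1+\lambda$.
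An input with $\Omega<\Omega_*$ is too slow to resonate with it.
This limits the energy that the input can remove.

\begin{lemma}\label{lem:work}
There is $C>0$ with $\bigl|\int_0^ty\phi'\bigr|\le C\sqrt{1+\Gamma(t)}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
It suffices to consider $t=u_J$.
After integration by parts it suffices to bound $\int_0^tv\phi$, because $g'\phi$ is integrable.
All sums below run from a fixed large index up to $J$.
Put $B=1+\sum_j\beta_j^2$.
A unit interval contains at most $p$ of the points $u_j$, so the suprema in the definition of $\beta_j$ are square-summable.
Each gain enters boundedly many $\gamma_j$, and all runs up to $J-2p$ have expired at $u_J$.
Hence $B=O(1+\Gamma(u_J))$.

For $0\le d\le\lambda$ let $A_d(t)=\int_0^1\phi(t+1+xd)\,\dd x$.
There is $R_d\in\PW_\Omega$ with
\begin{equation}\label{eq:cob}
A_d(t)=\frac1{1+d}\int_t^{t+1+d}\!\phi+R_d(t+1+d)-R_d(t).
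\end{equation}
Indeed, the Fourier multipliers of the two averages agree at $\omega=0$.
This is the only zero of $\mathrm e^{\mathrm i\omega(1+d)}-1$ in $|\omega|<\Omega_*$, and it is simple.
So the multiplier taking $\phi$ to $R_d$ is smooth in $(\omega,d)$.
After a smooth cutoff, the functions $\phi$, $\phi'$, $R_d$, $R_d'$ and $\partial_dR_d$ are convolutions of $\phi$ with kernels that are $O((1+t^2)^{-1})$, uniformly in $d$.
On $|t-u_j|\le30p$ they are thus bounded by numbers $w_j$ with $\sum_jw_j^2=O(1)$.

Let $d_j=W/c_{j+q}\in(0,\lambda]$.
We claim that
\begin{gather}
\delta_j=d_j+O(\beta_j),\qquad d_{j+p}\le d_j+O(\beta_j^2),\label{eq:d}\\
\int_{u_{j+q}}^{u_{j+p}}v\phi=\sigma_jWA_{d_j}(u_j)+O(w_j\beta_j).\label{eq:piece}
\end{gather}
If $\beta_j>\eta$, then \eqref{eq:d} is trivial, and \eqref{eq:piece} follows from $v=y'-g'$ by partial integration.
If $\beta_j\le\eta$, then Lemma~\ref{lem:clean} and \eqref{eq:c} give \eqref{eq:d}, even with $d_{j+p}\le d_j$.
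Furthermore, $v$ has one sign and integral $O(\beta_j)$ on $[u_{j+q},s_j+1)$, and it is constant with integral $\sigma_jW+O(\beta_j)$ on $[s_j+1,u_{j+p})$.
This gives \eqref{eq:piece}.

Since $(d_j)$ is bounded, \eqref{eq:d} implies
\begin{equation}\label{eq:BV}
\sum\nolimits_j|d_{j+p}-d_j|^2\le\sum\nolimits_j|d_{j+p}-d_j|=O(B).
\end{equation}
With $x_j=u_{j+1}-u_j\in(0,2)$ we also have
\begin{equation*}
D_j:=d_{j+1}-d_j=x_{j+p}-x_j+O(\beta_j+\beta_{j+1}).
\end{equation*}
Summation by parts and \eqref{eq:BV} give $\sum_jD_j(x_{j+p}-x_j)=O(B)$.
By the Cauchy--Schwarz inequality, $\sum_jD_j^2=O(B)$.

Finally, \eqref{eq:cob} and \eqref{eq:d} yield
\begin{align*}
A_{d_j}(u_j)={}&\frac1{1+d_j}\int_{u_j}^{u_{j+p}}\!\phi+R_{d_{j+p}}(u_{j+p})-R_{d_j}(u_j)\\
&+O\bigl(w_j(\beta_j+|d_{j+p}-d_j|)\bigr).
\end{align*}
Insert this into \eqref{eq:piece} and sum over $j$.
The terms with $R$ telescope, as $\sigma_{j+p}=\sigma_j$, and the errors add up to $O(\sqrt B)$.
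Up to $O(1)$, the integrals contribute
\begin{equation*}
W\sum_i\Bigl(\int_{u_i}^{u_{i+1}}\phi\Bigr)\sum_{j=i-q}^i\frac{\sigma_j}{1+d_j}.
\end{equation*}
The inner sum has an even number of alternating terms, so its modulus is at most $\sum_{j=i-q}^{i-1}|D_j|$.
This contribution is therefore $O(\sqrt B)$ as well.
\end{proof}

We can now prove the dichotomy, which we state in the original units.

\begin{theorem}\label{thm:main}
Let $0<h<\lambda$, $\Omega<\Omega_*$ and $g\in\PW_\Omega$.
Then either $\Mod g(t)=g(t)$ for all large $t$, or there is an integer $k\ge1$ such that the folds up to time $t$ change sign $(2k+o(1))\,t/\alpha$ times and
\begin{equation*}
\limsup_{t\to\infty}\Bigl|\frac{\alpha^2F(t)}{t^2}-k\Bigr|\le\frac{\alpha\rho}2\le\frac{\alpha\Omega}{2\pi}.
\end{equation*}
Here $\rho$ is the upper density of the positive zeros of $g'$, counted with multiplicity.
In particular, $F(t)\sim k\,t^2/\alpha^2$ in the second case if $\rho=0$.
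\end{theorem}

\begin{proof}
Let $F$ be unbounded, and suppose that infinitely many runs are irregular.
By Lemma~\ref{lem:clean}, $\beta_j>\eta$ infinitely often, and so $\Gamma(t)\to\infty$.
Lemmas~\ref{lem:energy} and~\ref{lem:work} then give $E(t)\to\infty$.
But $E$ is bounded above along a sequence tending to infinity, by Lemmas~\ref{lem:single} and~\ref{lem:collapse}.
Hence all late runs are regular, and \eqref{eq:b} holds for all large $j$.

Next we show that $\delta_j\to0$.
By regularity,
\begin{equation}\label{eq:mu}
\sigma_jv\ge b_j+b_{j+q}\ge b_j+b_{j-1}\quad\text{on }[u_j+1,u_{j+p}).
\end{equation}
So it suffices to prove $b_j+b_{j-1}\to\infty$.
If this fails, then $b_j$ and $b_{j-1}$ are eventually constant as $j$ runs through some residue class modulo $p$.
By \eqref{eq:b}, $g'$ then alternates at $u_{j-1},u_j,u_{j+p-1},u_{j+p},\dots$, and $N(t-1)$ is constant on $[u_j+1,u_{j+p})$.
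Some fold of run $j$ expires in $I_{j+q}$, and it can only do so at $u_j+1$.
Thus $[u_j+1,u_{j+p})\subseteq I_{j+q}$, and by Lemma~\ref{lem:mode} the constant speed there is at least $2$.
Hence $\delta_j\le\lambda+o(1)$ in this class, and $\rho\ge2/(1+\lambda)$, contrary to \eqref{eq:rho}.
We conclude that $\delta_j\to0$ and $u_j\sim s_j\sim j/p$, which is the statement on sign changes.

A block of $n$ consecutive indices with $\sigma_jg'(u_j)\le0$ yields $n-1$ zeros of $g'$.
Maximal blocks are separated by indices without this property, so at most $(J+Z(s_J))/2+O(1)$ indices $j\le J$ have it.
For all others, $b_j\ge b_{j-p}+1$ by \eqref{eq:b}.
Likewise, at most $(J+Z(s_J))/2+O(1)$ indices $j\le J$ satisfy $\sigma_jg'(s_j)\ge0$.
For all others, $a_j\le a_{j-p}$ by \eqref{eq:Delta}.
As $b_j\le a_j$, the sum $S_J=a_{J-q}+\dots+a_J$ obeys
\begin{equation*}
\Bigl|S_J-\frac J2\Bigr|\le\frac{Z(s_J)}2+O(1)\le\frac{\rho J}{2p}+o(J).
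\end{equation*}
From $\Delta_j\le1$ and $m_j\ge1$ we have $a_j=O(j)$.
Therefore
\begin{equation*}
F(s_J)=\sum_{j\le J}m_j+O(1)=\frac2p\sum_{j\le J}S_j+O(J),
\end{equation*}
and this differs from $J^2/(2p)$ by at most $\rho J^2/(2p^2)+o(J^2)$.
Since $J\sim2k\,s_J$ and $F$ is monotone, the claim follows.
\end{proof}

In the second case, \eqref{eq:mu} shows that the slope of the output is unbounded.
As $\alpha\Omega_*/(2\pi)<\frac23$, we obtain two characterizations of the return property.

\begin{corollary}\label{cor:return}
Let $0<h<\lambda$, $\Omega<\Omega_*$ and $g\in\PW_\Omega$.
The following are equivalent: the return property holds; $\Mod g$ is Lipschitz continuous on $\R$; $\liminf_{t\to\infty}\alpha^2F(t)/t^2\le\frac13$.\qed
\end{corollary}

\section{Examples and Optimality}\label{sec:ex}

One might hope that the encoder always returns when the transient is short compared with the time scale of the input.
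Our first example shows that no bound on $\alpha\Omega$ achieves this.

\begin{theorem}\label{thm:exist}
For all $0<h<\lambda$, $\alpha>0$ and $\Omega>0$, there is a Schwartz function $g\in\PW_\Omega$ with $F(t)\ge t^2/(3\alpha^2)$ for all large $t$.
\end{theorem}

\begin{proof}
We may assume $\Omega<\Omega_*$.
By Corollary~\ref{cor:return}, it suffices to violate the return property.
We accelerate the input so gently that the folds occur in simultaneous groups, and then stop it.

Let $R$ be a large integer, $Q=R!$ and $D=Q(R-\frac12)^2\in\N$.
We define a continuous function $f$ with compact support.
On $(-\infty,0]$ it descends from $0$ to $-D$ with slope $-1/Q$, stays there for three time units, and rises with slope $1/Q$ to $f(0)=\lambda-D-\frac14$.
Then $f(t)=f(0)+t^2/(4Q)$ up to the time $T$ with $f(T)=0$, and $f=0$ afterwards.
Note that $f'(T^-)=R-\frac12+o(1)$ as $R\to\infty$.

Let $g=f*\varphi$, where $\varphi\in\PW_\Omega$ is a fixed Schwartz function whose Fourier transform equals $1$ near $0$.
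In this proof, constants are independent of $R$.
Since convolution with $\varphi$ reproduces polynomials,
\begin{equation}\label{eq:err}
|g-f|+|g'-f'|\le\frac{C}{Q(1+t_+)^8}+\frac{CR}{(1+|t-T|)^8},
\end{equation}
where $t_+=\max\{t,0\}$.
In particular, $g$ increases on $[\sqrt Q/2,T_1]$, where $T_1=T-R^{1/4}$.

For $t\le\sqrt Q$ we have $|g'|<h$.
A fold that starts while no other is active is then single, and $y$ moves monotonically by less than $W$ until it expires.
So these folds do not overlap, and they occur only where $g\pm\lambda\in\Z$.
None occurs on the flat piece of $f$, and $N=-D$ at its end.
The next fold occurs when $g$ reaches $\lambda-D$, near $t=\sqrt Q$.

Suppose that a positive fold occurs at $t'\in[\sqrt Q/2,T_1-2]$, that all earlier folds have expired, and that $g(t')=\lambda-D+\ell$, where
\begin{equation*}
Q(m-1)^2\le\ell\le Qm^2-m,\qquad m\mid\ell,\qquad1\le m\le R.
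\end{equation*}
This holds initially with $\ell=0$ and $m=1$.
We claim that
\begin{equation}\label{eq:group}
g'(t'+x)>m-1,\qquad g(t'+x)-g(t')<mx
\end{equation}
for $0<x\le1$.
If $t'\le T-\sqrt Q$, the error in \eqref{eq:err} is at most $Q^{-3}$ on $[t',t'+1]$.
From $Qf'(t')^2=\ell+\frac14+O(Q^{-3})$ we get
\begin{equation*}
m-1+\frac1{10QR}\le f'(t')\le m-\frac1{3Q}.
\end{equation*}
The mean slope of $f$ on $[t',t'+x]$ exceeds $f'(t')$ by at most $1/(4Q)$, and \eqref{eq:group} follows.
If $t'>T-\sqrt Q$, then $m=R$ and $g'=R-\frac12+o(1)$ on $[t',t'+1]$, which also gives \eqref{eq:group}.

By \eqref{eq:group}, exactly $m$ folds occur at $t'$, and $\lambda-1<y<\lambda$ on $(t',t'+1]$.
The next fold occurs at level $\ell+m$.
Since $1,\dots,R$ divide $Q$, the hypothesis is reproduced, with $m+1$ in place of $m$ when $\ell+m=Qm^2$.

By induction, there is $t^*\in[T_1-4,T_1]$ such that the folds in $[t^*-1,t^*]$ are exactly $R$ simultaneous ones at its midpoint.
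Now $G'$ is the convolution of $f'$ with a fixed Schwartz function.
As $|f'|\le R$ and $f'=0$ after $T$, we have $G'=O(R)$ and $\int_{t^*}^\infty|\phi'|=O(R^{5/4})$.
On $[t^*-1,t^*]$, the function $U$ has one jump of size $R$, slope $O(R)$ elsewhere, and bounded mean.
Hence $E(t^*)\ge cR^2-O(R)$ with some $c>0$.
For large $R$, Lemma~\ref{lem:energy} gives $E(t)\ge cR^2/2$ for all $t\ge t^*$.
The return property, however, would imply $E(t)\to0$.
\end{proof}

Our second example shows that, just above $\Omega_*$, a decaying input can hold the oscillation at constant strength.

\begin{theorem}\label{thm:sharp}
Let $0<h\le\lambda/2$, $\Omega>\Omega_*$ and $H=\pi/\Omega_*$.
There is $g\in\PW_\Omega$ that causes one positive fold at $0$, two folds of sign $(-1)^j$ at $jH$ for each $j\ge1$, and no others.
Thus $F$ grows linearly, and Theorem~\ref{thm:main} and Corollary~\ref{cor:return} fail for every $\Omega>\Omega_*$.
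\end{theorem}

\begin{proof}
In scaled units, $\frac12<\lambda\le\frac23$ and $H=(1+\lambda)/2$.
Put $b=1-H=H-\lambda$.
For small $\delta>0$ let
\begin{equation*}
w(x)=\frac{6(\delta x-\sin\delta x)}{(\delta x)^3}=3\int_0^1(1-s)^2\cos(\delta xs)\,\dd s .
\end{equation*}
Then $w\in\PW_\delta$ is even and decreasing on $[0,1]$, with $0<w\le w(0)=1$ and $|w'|\le\delta$.
With $\tilde b=b/w(1)>b$, define
\begin{equation*}
g(Hx)=w(x)\,\frac{\sin\pi x}{\pi x(1-x)}\,(\lambda-\lambda x+\tilde bx^2).
\end{equation*}
This function lies in $\PW_\Omega$ for small $\delta$.
It satisfies $g(0)=\lambda$, $g'(0)=0$, $g(H)=b$ and $g(jH)=0$ for $j\ge2$.
The quadratic factor is positive, because $4\tilde b>4b\ge\lambda$.
Hence
\begin{equation}\label{eq:sign}
(-1)^jg<0\quad\text{on }(jH,(j+1)H),\ j\ge1 .
\end{equation}

Write $\sinc x=\sin(\pi x)/(\pi x)$.
For $\delta=0$, the function $g(Hx)$ becomes
\begin{equation*}
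g_0(x)=\lambda\sinc x-\tfrac b\pi\sin\pi x+b\sinc(x-1).
\end{equation*}
Since $|\sinc'|\le\pi/2$, we have for $x\ge1$
\begin{equation*}
|g_0'(x)|\le\sqrt{(\lambda-b)^2+\lambda^2/\pi^2}+\pi b/2<H.
\end{equation*}
The last inequality follows by convexity in $\lambda$, as the middle term is below $0.69<\frac34$ at $\lambda=\frac12$ and below $0.81<\frac56$ at $\lambda=\frac23$.
Also $g_0'(1)=b-\lambda<0$.
For small $\delta$, we thus have $|g'|<1$ on $[H,\infty)$, $g'(H)<0$ and $\tilde b<\lambda$.

Let $N=0$ on $(-\infty,0)$ and $N=(-1)^j$ on $[jH,(j+1)H)$ for $j\ge0$, and define $y$ by \eqref{eq:y}.
Then $y(jH)=(-1)^j\lambda$ for $j\ge0$.
We check that $|y(t)|<\lambda$ at all other $t=Hx$.

\underline{Case 1:} $x<0$.
Here $y=g$.
For $-1\le x<0$, the bound $\sinc x\le1-x^2$ gives $0\le g\le\lambda(1-x^4)$.
For $x\le-1$ we have $|g|\le(\lambda+\tilde b)/\pi<\lambda$.

\underline{Case 2:} $0<x<1$.
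Here
\begin{equation*}
y=w(x)\bigl(\lambda\sinc x+\tilde bx\sinc(1-x)\bigr)-Hx .
\end{equation*}
From $1-x\le\sinc x\le1$ on $[0,1]$, we get $y\le\lambda+(\tilde b-H)x<\lambda$ and $y+\lambda\ge(1-x)(\lambda-bx)>0$.

\underline{Case 3:} $1<x<2$.
Here $v\ge1$, so $y$ is strictly increasing.

\underline{Case 4:} $j<x<j+1$ with $j\ge2$.
For $t\le jH+b$ we have $y=(-1)^j\lambda+g$ and $|g|<b$, so $|y|<\lambda$ by \eqref{eq:sign}.
Afterwards $v=-2(-1)^j$, and $y$ is strictly monotone.

It remains to count the folds triggered at each contact.
At $0$, one fold gives $y'=-1$.
At $H$, one fold leaves $y'=g'(H)<0$, and a second makes $y'$ positive.
At $jH$ with $j\ge2$, one fold leaves $v=(-1)^j$ and so triggers a second.
After that $v=0$, and the output leaves the threshold by \eqref{eq:sign}.
Hence $y=\Mod g$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:exist} hold for all $0<h<\lambda$, but we have proved the optimality of $\Omega_*$ only for $h\le\lambda/2$.
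This restriction is used to steer the encoder from rest into the periodic state.
We also leave open the case $\Omega=\Omega_*$ and the question of which integers $k$ occur at a given bandwidth.

\end{document}
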